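# Query Learning Automata with Helpful Corrections

Claude

*Autonomous unpublished manuscript*

## Abstract

A correction query returns a continuation that turns the queried string into a word of the target language. An acceptor usually has many correction functions, and we ask how far a Teacher who chooses the best one can replace counterexamples. For acceptors with at most $n$ states, at most $f$ final states and $k\ge2$ input symbols, we prove that the optimal number of correction queries is $k^{\Theta(f+\sqrt n)}$. In particular, prefix-free regular languages need $k^{\Theta(\sqrt n)}$ queries, whereas the classical shortest corrections need $k^{\Omega(n)}$.

We also give lower bounds for minimal, maximal and random corrections. They hold already for finite prefix-free languages, which a uniformly chosen correction function makes learnable with polynomially many queries.

**Keywords:** Active Learning of Automata, Correction Queries, Helpful Teachers, Query Complexity

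## 1. Introduction

The algorithm $L^*$ of Angluin (1987) learns a regular language in polynomial time from membership queries and counterexamples. The counterexamples cannot simply be dropped. An automaton can hide a password, so membership queries alone require $k^{\Omega(n)}$ questions for $n$ states and $k$ input symbols, even if $n$ is known (Moore (1956); Angluin (1981)).

*Correction queries* give richer answers. In the version of Becerra-Bonache et al. (2006), the Teacher answers a string $u$ with the first string $v$, in length-lexicographic order, such that $uv$ is accepted. Tîrnăucă and Knuutila (2007) learn reversible languages and pattern languages efficiently from such queries alone, and Tîrnăucă and Kobayashi (2009) characterize the learnable classes. For general automata, the algorithms of Becerra-Bonache et al. (2006) and Mitrana and Tîrnăucă (2011) still use counterexamples. So does the exact algorithm of Fernando et al. (2025) for the related prefix queries.

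Passwords remain the obstacle. Let $a$ be the first letter of $\Sigma$, let $b\ne a$, and let $w\in\Sigma^\ell$. For the language $\Sigma^\ell a\cup\{wb\}$, every correction is a power of $a$, and the Learner must guess $w$.

Dediu et al. (2016) view corrections as labels of states, and observe that one acceptor can have many *correction functions*. They compare minimal, maximal and random corrections experimentally. They also prove that, for zero-reversible acceptors, any correction function makes counterexamples unnecessary.

Their definition suggests a further question: *how many queries are needed, without counterexamples, if the Teacher chooses the correction function in order to help?* In the example above, such a Teacher answers the first query with $wb$. Angluin et al. (2009) obtain polynomial query bounds when the Teacher may attach arbitrary labels to the states. Corrections are more constrained, since they must be true and mutually consistent, and some acceptors leave no choice at all.

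We determine the answer up to a constant factor in the exponent. With one final state it is $k^{\Theta(\sqrt n)}$. We know of no earlier bound of the form $k^{o(n)}$ for learning this class from correction queries alone. Section 3 contains the main theorem, and Section 4 compares the best corrections with the three known types.

## 2. Preliminaries

Let $\Sigma$ be an alphabet with $k\ge 2$ letters, and let $\epsilon$ be the empty string. An *acceptor* is a complete deterministic automaton with states $Q$, initial state $q_0$ and final states $F$. We write $qx$ for the state reached from $q$ by the string $x$, and say that $u$ *leads to* $q_0u$. A state is *live* if a final state is reachable from it, and *dead* otherwise.

Targets are minimal acceptors of nonempty languages. A language is *prefix-free* if none of its words is a proper prefix of another. Its minimal acceptor then has a single final state.

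**Definition 1 (Dediu et al. (2016))** *A* correction function *is a map $\theta:Q\to\Sigma^*\cup\{\#\}$ such that $\theta(q)=\epsilon$ for final $q$, $\theta(q)=\#$ for dead $q$, and, for every other state, $\theta(q)=a\,\theta(qa)$ for some letter $a$ with $qa$ live. A* correction query *on $u$ returns $\theta(q_0u)$.*

The *depth* of a live state is $\delta(q)=|\theta(q)|$, and dead states have depth $-1$. Reading $\theta(q)$ from $q$ gives the *correction path* of $q$, along which the depth decreases by one at each step. Let $T(e)$ be the set of states whose correction path contains $e$.

For strings we abbreviate $\theta(u)=\theta(q_0u)$ and $\delta(u)=\delta(q_0u)$. If $0\le d\le\delta(u)$, then $u{\downarrow}d$ denotes $u$ followed by the first $\delta(u)-d$ letters of $\theta(u)$. Otherwise $u{\downarrow}d$ is undefined. Computing it takes one query.

**Definition 2** *For $1\le f<n$, let $H_k(n,f)$ be the least $N$ for which there is a Learner with the following property. Every target with at most $n$ states and at most $f$ final states has a correction function with which the Learner outputs the target after at most $N$ correction queries.*

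The Learner thus knows $k$, $n$ and $f$, and receives no counterexamples. We use two classical arguments, restated for corrections.

**Lemma 3 (after Angluin (1981))** *Suppose that $\epsilon\in W\subseteq\Sigma^*$ and that, for every live state, some string of $W$ leads to it. Given $W$, a target with at most $n$ states can be learned with $(k+1)n|W|$ correction queries.*

**Proof** Fill an observation table with rows $W\cup W\Sigma$ and columns $E$, starting from $E=\{\epsilon\}$. While some $u,v\in W$ have equal rows but $\theta(uax)\neq\theta(vax)$ for some $a\in\Sigma$ and $x\in E$, add $ax$ to $E$. Each addition increases the number of distinct rows of $W$, so $|E|\le n$.

A row depends only on the state reached, and the column $\epsilon$ recognizes final and dead states. At the end, equality of rows is therefore a congruence that respects finality. By minimality the rows identify the states, and the table displays the transitions. ■

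**Lemma 4 (after Angluin (1981))** *Consider $K$ distinct targets, each with a fixed correction function. Suppose that every query has a* default answer*, given by all these targets except at most one. Then a Learner that asks at most $N$ queries identifies at most $N+1$ of them.*

**Proof** Run the Learner on the default answers, for at most $N$ queries. All but at most $N$ targets produce this run, and its output is correct for at most one of them. ■

By averaging, a randomized Learner identifies a uniformly chosen target with probability at most $(N+1)/K$.

## 3. Helpful Correction Queries

**Theorem 5** *There is an absolute constant $C$ such that, for all $k\ge2$ and $1\le f<n$,*
$$\max\{k^{f-1},\,k^{\lfloor\sqrt n/3\rfloor-1}\}-1\ \le\ H_k(n,f)\ \le\ k^{f+C\sqrt n}.$$

By Lemma 3, the Learner only has to visit every state. The Teacher would like to reveal a long path by letting the corrections follow it, but this may close a cycle. We show that the path can be cut into pieces that the corrections do follow, and whose ends have increasing depths.

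The Learner then searches for deeper and deeper states. A wrong turn that goes unnoticed for $\alpha$ levels of depth uses $\alpha$ states of its own. The possible sequences of wrong turns are consequently counted by integer partitions, which gives the square root.

### 3.1. The Teacher

The Teacher defines $\theta$ gradually. Initially only the final states are *assigned*. Consider a simple path whose last state is assigned and whose other states are not. To *assign along* it is to give each of these other states the label of the rest of the path, followed by the correction of the last state. The assigned states always remain closed under taking correction paths.

At a given moment, a set $U$ of live states is a *region* with *root* $\rho\in U$ if:

- every state of $U$ is reachable from $\rho$ inside $U$;
- the non-final states of $U$ are unassigned;
- every live successor of a state of $U$ is in $U$ or is assigned.

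Algorithm 1 selects a path $P$ in a region, ending in a state $z$. An *exit path* is a simple path from $z$ whose last state is assigned and whose other states are not. Its *ear* is the part that starts at the last unassigned state of $P$ that it visits. Its *value* is the length of the ear plus the depth of its last state. This is the depth that the first state of the ear would receive.

**Algorithm 1: Assign$(U,\rho)$**

1. Build a depth-first search tree of $U$ from $\rho$. Among the states whose subtree has more than $|U|/2$ states, let $z$ be farthest from $\rho$ in the tree. Let $P$ be the tree path from $\rho$ to $z$. Let $S_1,\dots,S_p$ be the subtrees left when $P$ is deleted, in order of discovery.
2. Cut $P$ after each final state, into *stretches*. Assign along every stretch that ends in a final state.
3. In rounds $t=1,2,\dots$, while $z$ is unassigned:
   - choose an exit path of maximum value, and let $e_t$ be the first state of its ear;
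   - assign along the ear;
   - assign along $P$ the unassigned states of $P$ that precede $e_t$.
4. Let the *skeleton* $Y$ consist of $P$ and the inner states of the chosen ears. For $i=1,\dots,p$, set $R=S_i\setminus Y$ and repeat until $R$ is empty:
   - take $\rho'\in R$ nearest to $\rho$ in the tree;
   - let $U'$ be the set of states reachable from $\rho'$ inside $R$;
   - call Assign$(U',\rho')$ and remove $U'$ from $R$.

**Lemma 6** *On a region $U$, Algorithm 1 terminates and assigns exactly the non-final states of $U$. Every set $U'$ in Step 4 is a region with $|U'|\le|U|/2$, whose root is a successor of a state of $Y$.*

**Proof** We use induction on $|U|$. While $z$ is unassigned, an exit path exists because $z$ is live. Its unassigned states lie in $U$ by the third region condition. Each round assigns a state of $P$, so Step 3 ends.

Each $S_i$ is either rooted at a child of $z$ or disjoint from the subtree of $z$. Hence $|S_i|\le|U|/2$. In a depth-first search, no transition goes from $S_i$ to $S_j$ with $j>i$. When $U'$ is formed, $Y$ and all earlier subregions are assigned. So every live successor of a state of $U'$ is assigned or belongs to $R$, and in the latter case it belongs to $U'$. The other two region conditions hold by construction.

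The tree parent of $\rho'$ is on $P$ or in $S_i$. It is not in $R$, by the choice of $\rho'$. It is not in an earlier subregion, since that subregion would have contained $\rho'$. So it is in $Y$. ■

The Teacher applies Algorithm 1 to the set of all live states, with root $q_0$, and gives $\#$ to the dead state. From now on $\theta$, $\delta$ and $T$ refer to the resulting correction function.

Fix one of the regions $U$, and suppose that its Step 3 takes $r\ge1$ rounds. Let $P_t$ be the part of $P$ assigned in round $t$. Then $P_1,\dots,P_r$ are consecutive pieces of the last stretch, $P_t$ ends in $e_t$, and $e_r=z$. Also $P_t\subseteq T(e_t)$. For $t<r$, let $a_t$ be the letter by which $P$ leaves $e_t$.

**Lemma 7**

*(a) For $t<r$ we have $e_ta_t\in T(e_{t+1})$ and $e_{t+1}\in T(e_t)$. In particular, $\delta(e_1)<\dots<\delta(e_r)$.*

*(b) A walk from $e_t$ that visits only states of depth at least $\delta(e_t)$ stays in $U\cap T(e_t)$.*

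**Proof** Note that $\delta(e_t)$ is the maximum value of an exit path in round $t$.

(a) The state $e_ta_t$ is the first state of $P_{t+1}$, which gives the first claim.

Follow the exit path chosen in round $t$ from $z$ until it first meets $P_t$. This happens no later than at $e_t$, so before any inner state of the ear. We obtain an exit path of round $t+1$ with value greater than $\delta(e_t)$.

Now take an exit path of round $t+1$ that does not end in $P_t$. It ends in a state assigned before round $t$, or in an inner state of ear $t$. In the second case, prolong it along that ear. Either way we get an exit path of round $t$ that avoids $P_t$ and has the same value. This value is therefore at most $\delta(e_t)$. So the path chosen in round $t+1$ ends in $P_t$, and $e_{t+1}\in T(e_t)$.

(b) Let $A$ be the set of states assigned before round $t$. It is closed under correction paths and does not contain $e_t$, so $A\cap T(e_t)=\emptyset$. By (a), all states of $P\setminus A$, including $z$, belong to $T(e_t)$.

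Suppose that the walk leaves $T(e_t)$, and let $y$ be its first state outside. Follow the correction path of $z$ to $e_t$, then the walk to $y$, and delete cycles. This gives a simple path from $z$ to $y$ in which every state except $y$ is in $T(e_t)$.

Continue along the correction path of $y$ up to its first state in $A$. This part avoids $T(e_t)$, because $y\notin T(e_t)$. The whole path is thus an exit path of round $t$, and its ear starts before $y$. Its value is at least $1+\delta(y)$, so $\delta(y)<\delta(e_t)$, a contradiction.

The walk therefore stays in $T(e_t)$. As it avoids $A$, the third region condition keeps it in $U$. ■

### 3.2. The Learner

The main task is to pass from a string leading to $e_i$ to one leading to $e_j$, without guessing all the letters $a_i,\dots,a_{j-1}$.

An *$m$-script* is a possibly empty sequence of triples $(\alpha_s,b_s,\beta_s)_{1\le s\le h}$, where the $b_s$ are letters and the $\alpha_s,\beta_s$ are integers with
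$$\alpha_1>\beta_1\ge\alpha_2>\beta_2\ge\dots\ge\alpha_h>\beta_h\ge0,\qquad \alpha_1+\dots+\alpha_h\le m.$$

**Lemma 8** *There are at most $k^{8\sqrt m}$ $m$-scripts.*

**Proof** The case $m=0$ is clear. For $m\ge1$ we use the standard estimate for partitions. With $x=m^{-1/2}$, the number of sets of positive integers with sum at most $m$ is at most
$$\exp(xm)\prod_{i\ge1}\bigl(1+\exp(-xi)\bigr)\le\exp(xm+1/x)=\exp(2\sqrt m).$$
Both $\{\alpha_s\}$ and $\{\beta_s+1\}$ are such sets, and $h\le\sqrt{2m}$. So there are at most $\exp(4\sqrt m)\,k^{\sqrt{2m}}\le k^{8\sqrt m}$ scripts. ■

Algorithm 2 has two mutually recursive procedures. Their arguments are a string $u$ leading to a live state, a depth $0\le d<n$, and a budget $0\le m\le n$. Probe looks for any extension of $u$ with depth $d$. List uses scripts to repair the wrong turns of Probe. All loops run in a fixed order.

**Algorithm 2: Searching by depth**

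*Probe$(u,d,m)$:*

1. If $\delta(u)=d$, return $u$. Otherwise, if $m=0$, fail.
2. For all integers $\delta(u)\le d'<d''\le d$, all $a\in\Sigma$ and all $v\in\mathrm{List}(u,d',\lfloor m/2\rfloor)$ such that $(va){\downarrow}d''$ is defined, call $\mathrm{Probe}((va){\downarrow}d'',d,\lfloor m/2\rfloor)$. Return the first successful result, and fail if there is none.

*List$(u,d,m)$:*

For every $m$-script that is empty or has $\alpha_1\le d-\delta(u)$, put $u_0=u$ and compute, for $s=1,\dots,h$,
$$v_s=\mathrm{Probe}(u_{s-1},d,m){\downarrow}(d-\alpha_s),\qquad u_s=(v_sb_s){\downarrow}(d-\beta_s).$$
Add $\mathrm{Probe}(u_h,d,m)$ to the output. Skip the script if a step fails or is undefined.

Call an extension $v$ of $u$ *safe* if every prefix of $v$ of length at least $|u|$ has depth at least $\delta(u)$. A safe extension of a safe extension is safe. Every operation $\downarrow$ in Algorithm 2 stops at depth at least $\delta(u)$, and every appended letter is followed by such an operation. By induction, *both procedures return only safe extensions of $u$ with depth $d$.*

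For the fixed region $U$, define
$$B_t=(U\cap T(e_t))\setminus T(e_{t+1})\quad(1\le t<r),\qquad \omega(i,j)=\sum_{i\le t<j}|B_t|.$$
By Lemma 7(a), the sets $B_t$ are disjoint and $e_t\in B_t$. In particular $\omega(i,j)\le|U|$.

**Lemma 9** *Let $i\le j$, let $u$ lead to $e_i$, let $d=\delta(e_j)$, and let $\omega(i,j)\le m$. Then Probe$(u,d,m)$ succeeds, and List$(u,d,m)$ contains a string leading to $e_j$.*

**Proof** We use induction on $m$. For each $m$ we first treat Probe, for all $i$ and $j$, and then List.

If $i=j$, Probe returns $u$. Otherwise $m\ge1$. Let $t$ be the largest index with $i\le t<j$ and $\omega(i,t)\le m/2$. Either $t+1=j$ or $\omega(i,t+1)>m/2$, and in both cases $\omega(t+1,j)\le m/2$.

Consider $d'=\delta(e_t)$, $d''=\delta(e_{t+1})$ and $a=a_t$. By induction, the list contains a string $v$ leading to $e_t$. By Lemma 7(a), $(va){\downarrow}d''$ leads to $e_{t+1}$, and the recursive Probe succeeds by induction.

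For List we construct a suitable script. Suppose that $u_{s-1}$ leads to $e_{i'}$ with $i\le i'\le j$, as holds for $s=1$. We have just shown that $\mathrm{Probe}(u_{s-1},d,m)$ succeeds. Its result is safe, so by Lemma 7(b) it leads to a state $y\in U\cap T(e_{i'})$ of depth $d$.

If $y\in T(e_j)$, then $y=e_j$ because the depths agree, and we end the script. Otherwise $y\in B_t$ for some $i'\le t<j$, and we put
$$\alpha_s=d-\delta(e_t),\qquad b_s=a_t,\qquad\beta_s=d-\delta(e_{t+1}).$$
Then $v_s$ leads to $e_t$ and $u_s$ leads to $e_{t+1}$. The indices $t$ increase strictly, so the construction ends. The inequalities $d-\delta(e_{i'})\ge\alpha_s>\beta_s\ge0$ give the required order, and also $\alpha_1\le d-\delta(u)$.

It remains to bound the sum. The correction path from $y$ to $e_t$ has $\alpha_s+1$ states. They lie in $T(e_t)$, and outside $T(e_{t+1})$ since $y$ does. They lie in $U$ by Lemma 7(b), applied to the walk from $e_{i'}$ through $y$ to $e_t$. Hence $\alpha_s<|B_t|$. Different steps use different indices $t$, so $\sum_s\alpha_s\le\omega(i,j)\le m$. ■

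**Lemma 10** *Every call of Probe or List asks at most $k^{O(\sqrt n)}$ queries.*

**Proof** Let $c(m)\ge1$ be the maximum cost of Probe with budget $m$. By Lemma 8, List with budget $m$ returns at most $k^{8\sqrt m}$ strings and costs $O((m+1)k^{8\sqrt m}c(m))$. Probe tries at most $kn^2$ triples $(d',d'',a)$. Thus $c(0)=O(1)$ and
$$c(m)\le O(kn^3)\,k^{8\sqrt m}\,c(\lfloor m/2\rfloor).$$
The square roots form a geometric series, and $(kn)^{O(\log n)}\le k^{O(\sqrt n)}$. ■

**Proof of the upper bound in Theorem 5** For integers $g,m\ge0$, a *$(g,m)$-move* extends the current string $u$ as follows, with arbitrary choices of letters and of depths $d,d',d''<n$.

1. Repeat $g$ times: append the correction of the current string, and then one letter.
2. Optionally, replace $u$ by a member of $\mathrm{List}(u{\downarrow}d,d',m)$ followed by one letter.
3. Replace $u$ by $u{\downarrow}d''$.

Choices that meet the dead state or an undefined step are discarded.

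Let $u$ lead to the root of a region $U$ with $|U|\le m$, and let $y$ be in its skeleton. We claim that some $(g,m)$-move leads to $y$, with $g\le|P\cap F|$.

Step 1 can reach the first state of any stretch. If $y$ is in a stretch that ends in a final state, Step 3 then reaches $y$. Otherwise $y$ is in $P_t$ or in ear $t$, for some $t$, and so lies on the correction path of the first state of $P_t$. For $t=1$, this is the first state of the last stretch. For $t>1$ it is $e_{t-1}a_{t-1}$, which Step 2 reaches by Lemma 9, with $d=\delta(e_1)$ and $d'=\delta(e_{t-1})$. This proves the claim.

By Lemma 6, every live state is in the skeleton of the last member of a chain of regions $U_0\supset\dots\supset U_s$. Here $U_0$ has root $q_0$, we have $|U_i|\le m_i:=\lfloor n/2^i\rfloor$, and the root of $U_{i+1}$ is a successor of a skeleton state of $U_i$. The paths $P$ of these regions are disjoint, so together they contain at most $f$ final states.

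The Learner therefore tries every $s\le\log_2n$ and all $g_0,\dots,g_s\ge0$ with sum at most $f$. Starting from $\epsilon$, it performs a $(g_i,m_i)$-move for $i=0,\dots,s$ in all possible ways, with one arbitrary letter between consecutive moves. Let $W$ consist of $\epsilon$ and all the results. Then $W$ satisfies the hypothesis of Lemma 3.

The number of sequences of choices is at most
$$(1+\log_2n)\,k^f\prod_{0\le i\le\log_2n}2(f+1)\,n^3\,k^{2+8\sqrt{m_i}}\ \le\ k^{f+O(\sqrt n)}.$$
Each costs at most $k^{O(\sqrt n)}$ queries by Lemma 10. Lemma 3 completes the proof. ■

### 3.3. The Lower Bound

We use targets that have only one correction function.

**Proof of the lower bound in Theorem 5** For $f\ge2$, take the languages $\Sigma^*\setminus w\Sigma^*$ with $|w|=f-1$. Each is accepted with $f$ final states and one dead state. The answer is $\epsilon$ unless $w$ is a prefix of the query, so Lemma 4 gives the bound $k^{f-1}-1$.

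For the second bound, let $\ell=\lfloor\sqrt n/3\rfloor-1$, which we may assume positive. Fix $b\in\Sigma$ and let $\Delta=\Sigma\setminus\{b\}$. A *password* is a sequence of pairs $(h_j,c_j)$, $0\le j<\ell$, with $h_j\in\{3j+1,3j+2\}$ and $c_j\in\Delta$. There are $(2k-2)^\ell\ge k^\ell$ passwords. A pair $(h,a)$ is *good* if $3$ divides $h$ or if the pair occurs in the password.

The acceptor of a password has a dead state, one final state whose successors are dead, and the states $(h,i)$ with $0\le i\le h\le3\ell+1$. This makes $(3\ell+2)(3\ell+3)/2+2\le n$ states. We call $h$ the *height*, and call the state *clean* if $i=h$. The initial state is $(0,0)$, and the transitions are as follows.

- The letter $b$ leads from $(0,0)$ to the final state. For $h>0$, it leads from $(h,i)$ to $(h-1,\min(i,h-1))$.
- For $h<3\ell$, a letter $a\in\Delta$ leads from $(h,i)$ to $(h+2,h+2)$ if the state is clean and $(h,a)$ is good. Otherwise it leads to $(h+2,i)$.
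- For $h\ge3\ell$, a letter of $\Delta$ is a *test*. It fixes a clean state and sends any other state to the dead state.

The $b$-transitions between live states form a tree rooted at the final state. Every other transition between live states is a loop or goes to a grandchild in this tree. So the only simple path from $(h,i)$ to the final state has label $b^{h+1}$, and the correction function is unique. Any correction function of the minimized acceptor pulls back to this one, so minimization does not change the answers.

As default answers, take those of the acceptor in which every test fails. They do not depend on the password. A query receives another answer only if it contains a test and its first test is made in a clean state. We show that this happens for at most one password.

Up to the first test, the heights depend only on the query. For $j<\ell$, consider the last letter before that test which is read at a height $h\le3j+2$. Afterwards the height stays at least $3j+3$ until the test. So this letter $a$ is in $\Delta$, and $h\in\{3j+1,3j+2\}$.

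If $(h,a)\neq(h_j,c_j)$, the next state has second coordinate at most $h$. That coordinate does not change while the height exceeds $h$, so the test fails. A successful first test therefore determines every pair $(h_j,c_j)$.

Finally, the languages are distinct. From the clean state of height $3j$, read any letter of $\Delta$, descend to height $h_j$, read $c_j$, and descend to height $3j+3$. All the states visited are clean. Do this for every $j$, then make a test and read $b^{3\ell+1}$. The resulting word is accepted for this password and for no other. Lemma 4 gives the bound $k^\ell-1$. ■

### 3.4. Remarks

Appending a new end marker to all words makes any regular language prefix-free, with at most two more states. Hence every language with an $n$-state acceptor can be learned with $(k+1)^{O(\sqrt n)}$ helpful corrections of its end-marked version.

The bound on the number of states is essential. The default language of Section 3.3 has an acceptor with only $3\ell+4$ states, and its corrections are again forced. A Learner that is given no bound, and must halt with the correct target, needs $k^\ell$ queries on this language to exclude all passwords.

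By the remark after Lemma 4, the lower bounds also hold, up to a constant factor, for randomized Learners with constant success probability.

## 4. Minimal, Maximal and Random Corrections

Dediu et al. (2016) construct correction functions one state at a time, starting with the final states. A *candidate* is a pair $(q,a\,\theta(qa))$ with $q$ unassigned and $qa$ assigned. Always selecting a shortest, a longest, or a uniformly random candidate gives a *minimal*, *maximal*, or *random* correction, respectively.

### 4.1. Theoretical Approach

**Proposition 11** *Let $k\ge3$, and consider finite prefix-free targets with at most $n$ states. Without counterexamples, the worst case requires*

*(a) $k^{\Omega(n)}$ queries for minimal corrections, however ties are broken;*

*(b) $k^{\Omega(n/\log n)}$ queries for random corrections, for success probability $1/2$;*

*(c) $k^{\Omega(n)}$ queries for maximal corrections, for some way of breaking ties.*

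**Proof** Fix $c\in\Sigma$, let $\Delta=\Sigma\setminus\{c\}$, and fix $a\in\Delta$. For an integer $s\ge0$, let $\varphi$ insert $a^s$ after each letter of a string. For $w\in\Delta^\ell$ consider
$$\{\varphi(x)c: x\in\Delta^{\le\ell}\}\cup\{\varphi(w)a^{s+2}\}.$$
The minimal acceptor has $O(\ell(s+1))$ states. The strings $\varphi(x)$ lead to $2\ell+1$ *main* states, determined by $|x|$ and by whether $x$ is a prefix of $w$. The other non-final live states lie on chains with a single live transition per state.

If every main state has correction $c$, then a query that does not start with $\varphi(w)$ has an answer independent of $w$. Lemma 4 then applies with $K=(k-1)^\ell$.

(a) Take $s=0$. Then $c$ is the only shortest correction of each main state.

(b) The candidate $(q,c)$ of a main state $q$ is present until $q$ is assigned. Before $q$ can receive another correction, one of the at most two chains leaving $q$ must be completely assigned. Such a chain has at least $s$ states and offers at most one candidate at a time. It is therefore completed before $q$ is assigned with probability at most $2^{-s}$.

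With $s=\lceil\log_2(20(2\ell+1))\rceil$, all main states receive $c$ with probability at least $9/10$. For uniform $w$, a Learner with $N$ queries then succeeds with probability at most $1/10+(N+1)/K$. The number of states is $O(\ell\log\ell)$.

(c) Use instead $\{xc^{\ell+1-|x|}:x\in\Delta^{\le\ell}\}\cup\{wa\}$, which needs at most $3\ell+3$ states. All its words have length $\ell+1$, so the longest candidates are those of the states nearest to $q_0$.

The maximal strategy can first assign the states reached by $c^\ell,c^{\ell-1},\dots,\epsilon$. It can then assign the others by increasing distance from $q_0$, always choosing a power of $c$. Only the query $wa$ then receives a non-default answer, and Lemma 4 applies. ■

For a finite language, a different kind of randomness works. Let $\Lambda(q)$ be the set of letters $a$ with $qa$ live. The live states form an acyclic graph, so every choice of a first letter $\pi(q)\in\Lambda(q)$ for the non-final live states defines a correction function. Independent uniform choices give the uniform distribution on correction functions.

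The next proof adapts the signature trees of Freund et al. (1997) and the random labels of Angluin et al. (2009).

**Theorem 12** *Let the target be a finite prefix-free language with at most $n$ states, and let $0<\gamma<1$. With a uniformly chosen correction function, it can be learned with $O(k^2n^4/\gamma)$ correction queries, with probability at least $1-\gamma$.*

**Proof** For a live state $p$ and a string $x$ with $px$ live, let $\mu_p(x)$ be the product of $1/|\Lambda(py)|$ over the proper prefixes $y$ of $x$. Put $\eta=\gamma/n^2$. The *signature* of $p$ is the set of triples $(x,\theta(px),\Lambda(px))$ with $\mu_p(x)\ge\eta$.

For each length the weights $\mu_p(x)$ sum to at most $1$, and the lengths are below $n$. So a signature can be computed, from a string leading to $p$, with $O(kn/\eta)$ queries.

Let $p\neq q$ be live. Choose $x=x_1\dots x_h$ accepted from exactly one of them, say $p$. Write $p_i=px_1\dots x_i$ and $q_i=qx_1\dots x_i$, so that $p_i\neq q_i$.

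There is a least $j\le h$ with $\Lambda(p_j)\neq\Lambda(q_j)$. Indeed, if these sets agree for all $i<h$, then $q_h$ is live and non-final, while $\Lambda(p_h)=\emptyset$. The states $p_i,q_i$ with $i\le j$ are live, and $\mu_p=\mu_q$ on the corresponding prefixes. If $\mu_p(x_1\dots x_j)\ge\eta$, the signatures differ.

Otherwise, let $s\le j$ be least with $\mu_p(x_1\dots x_s)<\eta$. Equal signatures force $\pi(p_i)=\pi(q_i)$ for all $i<s$. In a topological order, the earlier of $p_i,q_i$ occurs in no pair with a larger index. Conditioned on the equalities with larger indices, the $i$-th equality thus has probability $1/|\Lambda(p_i)|$. All of them hold with probability $\mu_p(x_1\dots x_s)<\eta$.

By a union bound, all signatures are distinct with probability at least $1-\gamma$. A breadth-first search that identifies states by their signatures then recovers the target, computing at most $kn+1$ signatures. ■

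### 4.2. Comparative Results

Table 1 collects the bounds. Theorem 12 with $\gamma=1/2$ gives the polynomial entry.

**Table 1:** Worst-case number of correction queries without counterexamples, for $k\ge3$

| Correction | Finite prefix-free languages | All prefix-free regular languages |
|---|---|---|
| minimal | $k^{\Omega(n)}$ | $k^{\Omega(n)}$ |
| maximal, unfavorable ties | $k^{\Omega(n)}$ | $k^{\Omega(n)}$ |
| random | $k^{\Omega(n/\log n)}$ | $k^{\Omega(n/\log n)}$ |
| best possible | $O(k^2n^4)$ | $k^{\Theta(\sqrt n)}$ |

### 4.3. Remarks

When all words of the target have the same length, every correction function is minimal. For such targets, Proposition 11(c) and Theorem 12 show that the way of breaking ties can alone make the difference between exponentially and polynomially many queries.

## 5. Concluding Remarks

Two features limit what a Teacher can achieve by choosing corrections. Final states force the answer $\epsilon$, and each can cost a factor $k$. Cycles can force all the other answers, but their total cost is only $k^{\Theta(\sqrt n)}$.

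Our bounds concern queries. Algorithm 1 solves longest path problems, and we do not know whether a polynomial-time Teacher can attain Theorem 5. A uniformly chosen correction function is a natural candidate, since it succeeds on finite prefix-free languages. We also do not know whether maximal corrections with well-chosen ties suffice.

## References

Dana Angluin. A note on the number of queries needed to identify regular languages. *Information and Control*, 51(1):76–87, 1981.

Dana Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 75(2):87–106, 1987.

Dana Angluin, Leonor Becerra-Bonache, Adrian-Horia Dediu, and Lev Reyzin. Learning finite automata using label queries. In *ALT 2009*, LNCS 5809, pages 171–185, 2009.

Leonor Becerra-Bonache, Adrian-Horia Dediu, and Cristina Tîrnăucă. Learning DFA from correction and equivalence queries. In *ICGI 2006*, LNCS 4201, pages 281–292, 2006.

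Adrian-Horia Dediu, Joana M. Matos, and Claudio Moraga. Query learning automata with helpful labels. *JMLR: Workshop and Conference Proceedings*, 57:15–29, 2016.

Eve Fernando, Sasha Rubin, and Rahul Gopinath. Example-free learning of regular languages with prefix queries. arXiv:2504.02170, 2025.

Yoav Freund, Michael J. Kearns, Dana Ron, Ronitt Rubinfeld, Robert E. Schapire, and Linda Sellie. Efficient learning of typical finite automata from random walks. *Information and Computation*, 138(1):23–48, 1997.

Victor Mitrana and Cristina Tîrnăucă. New bounds for the query complexity of an algorithm that learns DFAs with correction and equivalence queries. *Acta Informatica*, 48(1):43–50, 2011.

Edward F. Moore. Gedanken-experiments on sequential machines. In *Automata Studies*, pages 129–153. Princeton University Press, 1956.

Cristina Tîrnăucă and Timo Knuutila. Polynomial time algorithms for learning k-reversible languages and pattern languages with correction queries. In *ALT 2007*, LNCS 4754, 2007.

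Cristina Tîrnăucă and Satoshi Kobayashi. Necessary and sufficient conditions for learning with correction queries. *Theoretical Computer Science*, 410:5145–5157, 2009.
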